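# The Minimax Regret of the Average Model: Removing Gradient Delay without Smoothness

Claude

*Autonomous unpublished manuscript*

## Abstract

Distributed methods that hide communication behind computation are often analyzed through the average of the workers' local models. Under staleness $\tau$, the regret of this average model is known to approach the sequential rate $\sqrt T$ when the losses are smooth and the local models stay close together. We ask for the best possible regret when the losses are only convex and Lipschitz, and any two local models must stay within distance $\delta$. In dimension $d$, with unit radius and unit Lipschitz constant, the answer is

$$\min\Big\{\sqrt{\tau T},\ \ \sqrt T+\frac{\tau}{\delta}+\tau\sqrt d\Big\}.$$

This is tight up to a constant factor for each fixed $d$, and up to a factor $O(\sqrt{\log(2T/\tau)})$ uniformly in $d$. Thus staleness costs only an additive term even for adversarial non-smooth losses, and for long horizons the sequential regret is matched including its leading constant. The workers must disagree to achieve this: the sequential rate requires $\delta$ of order at least $\tau/\sqrt T$. Our algorithms are deterministic and exchange losses rather than gradients. Every deterministic method that sees only one gradient per loss, at the local model, has regret $\Omega(\sqrt{\tau T})$ already in dimension one.

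## 1 Introduction

A distributed learner that does not wait for the network must act on stale information. If every gradient is applied $\tau$ steps late, the worst-case regret on convex Lipschitz losses grows from order $\sqrt T$ to order $\sqrt{\tau T}$ (Weinberger & Ordentlich, 2002; Langford et al., 2009).

The paper *Asynchronous SGD without Gradient Delay for Efficient Distributed Training*, cited below as [ASGD], studies a way around this. Each worker applies its own updates immediately, while older updates are averaged in the background. Regret is measured at the average of the local models. No worker holds this model, but it reflects every loss seen so far. For smooth losses, [ASGD] gives the bound $O(\tau^2+\sqrt{\tau T})$, and $O(\tau^2+\sqrt T)$ for i.i.d. losses with small Gaussian gradient noise. The analysis rests on smoothness and on a small *maximal pairwise distance* between local models. We ask what these two conditions are really worth, over all protocols with the same flow of information.

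The closest results for non-smooth losses concern other quantities. When one worker's model is charged with everybody's losses, delay multiplies the regret, and this is unavoidable (Qiu et al., 2026). When each worker is charged only with its own losses, communication does not help under gradient feedback (Patel et al., 2023). Randomized smoothing reduces communication for a fixed objective (Scaman et al., 2018). Agarwal et al. (2024) obtain regret $\tilde O(\sqrt T+\sqrt d\,T/S)$ with $S$ model switches. That rate resembles ours, but their learner sees all losses without delay, chooses when to switch, and faces an oblivious adversary. For the average model on adversarial non-smooth losses, we know of no earlier bound better than $O(\sqrt{\tau T})$, even for $d=1$.

We borrow several ideas. Gaussian exponential weights generalize gradient descent (van der Hoeven et al., 2018), and their concentration is used for non-smooth losses by Gopi et al. (2022) and Agarwal et al. (2024). Cancelling the second-order regret term by a variance gain appears in learning with probes (Bhaskara et al., 2023; Di Gregorio et al., 2026). Our second algorithm combines perturbed leaders (Kalai & Vempala, 2005) with the change of variables of objective perturbation (Chaudhuri et al., 2011). Its center is a variant of the functional Steiner point of Sellke (2020).

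This paper makes three contributions. We give two protocols whose regret is additive in the staleness without smoothness or statistical assumptions. The main tool is a descent inequality that holds for every Lipschitz convex function. We prove nearly matching lower bounds in the horizon, staleness, dimension and pairwise distance simultaneously. Finally, we show that deterministic gradient methods cannot attain these rates.

## 2 Algorithm Description

There is a set $W$ of at least two workers. Models lie in a compact convex set $X\subset\mathbb R^d$ with non-empty interior, contained in the Euclidean ball of radius $F$ about the origin. At step $t=1,\dots,T$, worker $w$ chooses $\mathbf x_{t,w}\in X$ and then receives a convex $L$-Lipschitz loss $f_{t,w}:\mathbb R^d\to\mathbb R$.

Let $\tau=2\beta\le T$. Time is divided into cycles $I_1,\dots,I_K$ of $\beta$ steps, the last possibly shorter. Data from one cycle travel during the next. A *protocol* is therefore any rule in which, for $t\in I_k$, the model $\mathbf x_{t,w}$ depends only on

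- the earlier losses of $w$, and
- the losses of all workers in cycles $1,\dots,k-2$.

This is the timing of Algorithm 2 of [ASGD]. For $t\in I_k$ put

$$G_{k,w}=\sum_{u\in I_k}f_{u,w},\qquad U_{t,w}=\sum_{u\in I_k,\ u<t}f_{u,w},\qquad G_{0,w}=0 .$$

Dropping the index $w$ means averaging over $W$. This defines $\mathbf x_t$, $f_t$, $G_k$ and $U_t$.

Both algorithms follow one principle. The merged losses determine a common distribution over models. Each worker adds to its mean a correction that is *linear in the worker's unmerged loss functions*. The average model is then exactly the model of a worker that had seen the averaged losses.

### 2.1 Linearized Exponential Weights

> **Algorithm A.** Input: $\gamma>0$ and $\varepsilon\in(0,1]$. Set $s=32\gamma L\tau/\varepsilon$, $\eta=\gamma/s^2$ and $a_j=1+\varepsilon(1-j/\tau)$.
>
> *Master.* During cycle $k+1$, collect the $G_{k,w}$ and publish the probability density
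> $$p_k(y)=\frac{\mathbf 1_X(y)}{Z_k}\exp\Big(-\frac{\|y\|^2}{2s^2}-\eta\sum_{i=1}^{k}G_i(y)\Big).$$
> Initially $p_{-1}=p_0$ is known to all workers.
>
> *Worker $w$.* If $t$ is the $j$-th step of cycle $k$, set, with $y\sim p_{k-2}$,
> $$\mathbf x_{t,w}=\mathbb E\,y-\eta\operatorname{Cov}\big(y,\ G_{k-1,w}(y)+a_jU_{t,w}(y)\big).$$

For linear losses, $X=\mathbb R^d$ and $a_j=1$, this rule is exactly Algorithm 2 of [ASGD] with constant step size $\gamma$. The slightly larger, decreasing weights $a_j$ will pay for the error of linearization.

### 2.2 Linearized Perturbed Leader

For strongly convex $\Phi$, let $y_\Phi(z)$ minimize $\Phi(y)+\langle z,y\rangle$ over $X$.

> **Algorithm B.** Input: $\gamma>0$. Set $b=3\beta L$, and let $\zeta\in\mathbb R^d$ have density proportional to $e^{-\|z\|/b}$.
>
> *Master.* Start with $\Phi_{-1}=\Phi_0=\|y\|^2/(2\gamma)$. During cycle $k+1$, collect the $G_{k,w}$ and publish $\Phi_k=\Phi_{k-2}+G_k$.
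>
> *Worker $w$.* For $t\in I_k$ set, with $y=y_{\Phi_{k-2}}(\zeta)$,
> $$\mathbf x_{t,w}=\mathbb E\,y+\frac2b\,\mathbb E\Big[\frac{\zeta}{\|\zeta\|}\,U_{t,w}(y)\Big].$$

All expectations are exact integrals, so both algorithms are deterministic. The workers transmit their losses, for instance as training examples. We restrict latency, but not computation or message size.

## 3 Analysis

As in equation (3) of [ASGD], we measure the regret of the average model,

$$R=\sum_{t=1}^Tf_t(\mathbf x_t)-\min_{\mathbf x\in X}\sum_{t=1}^Tf_t(\mathbf x).$$

A protocol has *pairwise distance at most $\delta$* if $\|\mathbf x_{t,w}-\mathbf x_{t,w'}\|\le\delta$ for all $t,w,w'$ and all inputs. Let $V$ be the minimax value of $R$ over such protocols when $X$ is the ball of radius $F$.

Randomization cannot reduce $V$. Replacing each model by its expectation preserves the constraints and, by Jensen's inequality, does not increase the expected regret. We therefore consider deterministic protocols, whose guarantees also hold against adaptive adversaries.

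The main result is Theorem 3.10. For fixed $d$ it gives regret $O(\tau+\sqrt T)$ at pairwise distance $O(\tau/\sqrt T)$. In comparison, Theorem 3.9 of [ASGD] gives $O(\tau^2+\sqrt T)$ and assumes smoothness, independence and small noise.

Call a probability density *$s$-regular* if it is proportional to $\mathbf 1_X(y)\exp(-\|y\|^2/(2s^2)-C(y))$ for a finite convex function $C$. Write $\operatorname{sd}$ for standard deviation. We use two classical facts about such densities.

- For every function $h$ that is Lipschitz on $X$ (Brascamp & Lieb, 1976),
$$\operatorname{Var}h\le s^2\,\mathbb E\|\nabla h\|^2.\tag{1}$$
- For every affine function $\xi$ that is non-negative on $X$,
$$\operatorname{sd}\xi\le\mathbb E\,\xi.\tag{2}$$
Indeed, $\xi(y)$ is a non-negative log-concave random variable, and such variables satisfy $\mathbb E\xi^2\le2(\mathbb E\xi)^2$ (Barlow et al., 1963).

The first lemma keeps the local models feasible and close together. All proofs are collected in Appendix A.

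**Lemma 3.1.** *Let $y$ have an $s$-regular density, let $h$ be Lipschitz, and put $\mathbf x=\mathbb Ey-\operatorname{Cov}(y,h)$. Then $\|\mathbf x-\mathbb Ey\|\le s\operatorname{sd}h$. If $\operatorname{sd}h\le1$, then $\mathbf x\in X$.*

The next lemma replaces smoothness. It has the form of the usual descent lemma, with covariance as the inner product.

**Lemma 3.2.** *In the setting of Lemma 3.1, every convex $\Lambda$-Lipschitz function $f$ satisfies*
$$f(\mathbf x)\le\mathbb Ef-\operatorname{Cov}(f,h)+2\Lambda s\operatorname{Var}h .$$

We also need to control how one merge changes the common density. The following is a self-concordance property in the sense of Bach (2010).

**Lemma 3.3.** *Let $p$ be $s$-regular. Let $Y$ and $Q$ be $(\rho/s)$-Lipschitz, with $Y$ convex, and let $p'\propto pe^{-Y}$. Then*
$$\tfrac12e^{-2\rho}\operatorname{Var}_pY\le\log\mathbb E_pe^{-Y}+\mathbb E_pY\le\tfrac12e^{2\rho}\operatorname{Var}_pY,\tag{3}$$
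$$\operatorname{sd}_{p'}Q\le\operatorname{sd}_pQ+\rho e^{\rho}\operatorname{sd}_pY.\tag{4}$$

Write $d_T=d\log(2T/\tau)$. The three lemmas yield the first regret bound.

**Theorem 3.4.** *Algorithm A keeps all models in $X$, has pairwise distance at most $3\gamma L\tau$, and satisfies*
$$R\le\frac{F^2}{2\gamma}+\frac{\gamma L^2}{2}\Big((1+\varepsilon)T+\frac{2048\,d_T\tau^2}{\varepsilon^2}\Big)+LF\tau.\tag{5}$$
*Hence, for each $\delta>0$, suitable parameters give pairwise distance at most $\delta$ and*
$$R\le LF\Big(\sqrt{2T}+\frac{3\tau F}{2\delta}+47\,\tau\sqrt{d_T}\Big).\tag{6}$$

The logarithm in $d_T$ comes from a volume estimate. Algorithm B avoids it by using a one-sided comparison: adding a convex Lipschitz function can create new atoms in the law of the perturbed leader, but it can shrink the mass of a set only by a bounded factor.

**Lemma 3.5.** *Let $\Phi$ be strongly convex, $U$ convex and $\Lambda$-Lipschitz, and $r$ continuous and non-negative on $X$. Then*
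$$\mathbb E\,r(y_{\Phi+U}(\zeta))\ge e^{-\Lambda/b}\,\mathbb E\,r(y_\Phi(\zeta)).$$

**Theorem 3.6.** *Algorithm B keeps all models in $X$, has pairwise distance at most $2\gamma L\tau$, and satisfies $R\le F^2/\gamma+\gamma L^2T+3LF\tau d$. Hence, for each $\delta>0$, a suitable $\gamma$ gives pairwise distance at most $\delta$ and*
$$R\le LF\Big(2\sqrt T+\frac{2\tau F}{\delta}+3\tau d\Big).\tag{7}$$

Neither bound depends on the number of workers. Both proofs allow cycles of arbitrary lengths up to $\beta$, and a worker that skips a step can be given the zero loss.

### 3.1 Lower Bound Analysis

From now on $X$ is the ball of radius $F$, and $\tau F/\delta=\infty$ when $\delta=0$.

A worker cannot tell whether the others have just seen the opposite of its own data. A bound on pairwise distance therefore limits how far it may react, even when all workers in fact see the same linear losses.

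**Lemma 3.7.** *If $0\le\delta\le F/2$, then $V\ge\frac16LF\min\{\sqrt{\tau T},\ \tau F/\delta\}$.*

A second obstruction is present for every $\delta$. The average model is a sum of terms chosen separately by the workers, so it cannot correlate with the product of two private signs. Non-smooth losses let the adversary exploit this once per coordinate.

**Lemma 3.8.** *For every $\delta$, $V\ge\frac1{26}LF\min\{\sqrt{\tau T},\ \tau\sqrt d\}$.*

Call a protocol *first-order* if all it learns about $f_{t,w}$ is the value and one adversarially chosen subgradient at $\mathbf x_{t,w}$. This includes Algorithm 2 of [ASGD], projected onto $X$, with any learning schedule.

**Theorem 3.9.** *For $d=1$, every deterministic first-order protocol has $R\ge\frac1{13}LF\sqrt{\tau T}$ on some input, whatever its pairwise distance.*

Combining the bounds for general protocols gives the main result.

**Theorem 3.10.** *For all $|W|\ge2$, $d\ge1$, $\delta\ge0$ and $T\ge\tau$,*
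$$\frac1{80}\min\Big\{\sqrt{\tau T},\ \sqrt T+\frac{\tau F}\delta+\tau\sqrt d\Big\}\ \le\ \frac V{LF}\ \le\ 47\min\Big\{\sqrt{\tau T},\ \sqrt T+\frac{\tau F}\delta+\tau\min\{d,\sqrt{d_T}\}\Big\}.$$

In particular, we can say when staleness is harmless.

**Corollary 3.11.** *Let $\omega=d_T\tau^2/T$.*

1. *If $\omega\le1$ and $\delta\ge3F\tau/\sqrt T$, then $V\le(1+O(\omega^{1/3}))LF\sqrt T$. For $d\ge3$, even a sequential learner has worst-case regret at least $LF\sqrt T$.*
2. *If $V\le cLF\sqrt T$ and $\tau>(80c)^2$, then $\delta\ge F\tau/(80c\sqrt T)$ and $d\le(80c)^2T/\tau^2$.*

## 4 Conclusions

For the average model, gradient delay can be removed without smoothness. For large staleness, and up to constants and one logarithm, this is possible exactly when the dimension is at most $T/\tau^2$ and the workers may differ by $F\tau/\sqrt T$. Forcing closer agreement brings the cost of delay back.

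The results are theoretical, and we report no experiments. Two questions remain open. The upper and lower bounds on the dimension term differ by a factor of order $\min\{\sqrt d,\sqrt{\log(2T/\tau)}\}$. Also, Theorem 3.9 does not cover randomized first-order protocols.

## Appendix A Proofs

**Proof of Lemma 3.1.** For a unit vector $v$, Cauchy–Schwarz and (1) give $|\operatorname{Cov}(\langle v,y\rangle,h)|\le s\operatorname{sd}h$. This is the first claim.

Now let $\operatorname{sd}h\le1$, and let $\xi$ be affine and non-negative on $X$. By (2),
$$\xi(\mathbf x)=\mathbb E\xi-\operatorname{Cov}(\xi,h)\ge\mathbb E\xi-\operatorname{sd}\xi\ge0.$$
So $\mathbf x$ lies in every closed half-space containing $X$. ∎

**Proof of Lemma 3.2.** Let $\ell$ be an affine minorant of $f$ with $\ell(\mathbf x)=f(\mathbf x)$, and put $r=f-\ell$. Then $r$ is non-negative and $2\Lambda$-Lipschitz. Since $\ell$ is affine,
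$$f(\mathbf x)=\mathbb E\ell-\operatorname{Cov}(\ell,h)=\mathbb Ef-\operatorname{Cov}(f,h)+\operatorname{Cov}(r,h)-\mathbb Er.\tag{8}$$

Let $c=2\Lambda s$ and write $r=\min(r,c)+(r-c)_+$. The first part has variance at most $\mathbb E\min(r,c)^2\le c\,\mathbb Er$. The gradient of the second part vanishes almost everywhere on $\{r\le c\}$. By (1) and Markov's inequality, its variance is at most $c^2\Pr(r>c)\le c\,\mathbb Er$. Therefore $\operatorname{sd}r\le2\sqrt{c\,\mathbb Er}$, and
$$\operatorname{Cov}(r,h)\le2\sqrt{\mathbb Er\cdot c\operatorname{Var}h}\le\mathbb Er+c\operatorname{Var}h.$$
Substitute this into (8). ∎

**Proof of Lemma 3.3.** For $u\in[0,1]$, the density proportional to $pe^{-uY}$ is $s$-regular. Mark its moments by the subscript $u$. Differentiation gives
$$\frac{d}{du}\operatorname{Var}_uQ=-\operatorname{Cov}_u\big((Q-\mathbb E_uQ)^2,\,Y\big).$$
By (1), the variance of $(Q-\mathbb E_uQ)^2$ is at most $4\rho^2\operatorname{Var}_uQ$. Hence
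$$\Big|\frac d{du}\operatorname{sd}_uQ\Big|\le\rho\operatorname{sd}_uY.\tag{9}$$
Here we divided by $\operatorname{sd}_uQ$. It is positive unless $Q$ is constant on $X$, in which case (9) is trivial.

Taking $Q=Y$ shows $e^{-\rho}\operatorname{sd}_0Y\le\operatorname{sd}_uY\le e^{\rho}\operatorname{sd}_0Y$. Integrating (9) now gives (4). Taylor's formula
$$\log\mathbb E_pe^{-Y}+\mathbb E_pY=\int_0^1(1-u)\operatorname{Var}_uY\,du$$
gives (3). ∎

**Proof of Theorem 3.4.** Put $\theta=\eta\beta Ls=\varepsilon/64$. The weights satisfy
$$1\le a_j\le1+\varepsilon\le2,\qquad a_\beta=1+32\theta,\qquad a_j-a_{j+1}=32\theta/\beta.$$
By (1), $\eta(G_{k-1,w}+a_jU_{t,w})$ has standard deviation at most $3\theta\le1$. Lemma 3.1 shows that the models lie in $X$ and have pairwise distance at most $6s\theta=3\gamma L\tau$.

*Loss in one cycle.* Fix $k$, padding a short cycle with zero losses. Moments without a subscript are taken under $p_{k-2}$. For the $j$-th step $t$ of the cycle, put
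$$\phi_j=\eta f_t,\qquad S_j=\phi_1+\dots+\phi_j,\qquad v_j=\operatorname{Var}S_j,\qquad S_0=0.$$
Also put
$$Q=\eta G_k,\qquad Y=\eta G_{k-1},\qquad A_k=\operatorname{Var}_{p_{k-2}}(\eta G_k),\qquad B_k=\operatorname{Var}_{p_{k-1}}(\eta G_k).$$
Thus $v_\beta=A_k$, $\operatorname{Var}Y=B_{k-1}$ and $B_0=0$.

By linearity, $\mathbf x_t=\mathbb Ey-\operatorname{Cov}(y,Y+a_jS_{j-1})$. Apply Lemma 3.2 to $\phi_j$, for which $\Lambda s=\theta/\beta$, and use $\operatorname{Var}(Y+a_jS_{j-1})\le2B_{k-1}+8v_{j-1}$. Summing over $j$,
$$\eta\sum_{t\in I_k}f_t(\mathbf x_t)\le\mathbb EQ-\operatorname{Cov}(Q,Y)-\sum_{j=1}^\beta a_j\operatorname{Cov}(\phi_j,S_{j-1})+4\theta B_{k-1}+\frac{16\theta}\beta\sum_{j=1}^{\beta-1}v_j.$$
Since $2\operatorname{Cov}(\phi_j,S_{j-1})=v_j-v_{j-1}-\operatorname{Var}\phi_j$, summation by parts yields
$$\sum_{j=1}^\beta a_j\operatorname{Cov}(\phi_j,S_{j-1})=\Big(\frac12+16\theta\Big)A_k+\frac{16\theta}\beta\sum_{j=1}^{\beta-1}v_j-\frac12\sum_{j=1}^\beta a_j\operatorname{Var}\phi_j.$$
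The intermediate variances cancel. By (1), $\operatorname{Var}\phi_j\le\eta\gamma L^2$, and this variance vanishes on padded steps. So
$$\eta\sum_{t\in I_k}f_t(\mathbf x_t)\le\mathbb EQ-\operatorname{Cov}(Q,Y)-\Big(\frac12+16\theta\Big)A_k+4\theta B_{k-1}+\frac{1+\varepsilon}2\eta\gamma L^2|I_k|.\tag{10}$$

*Potential in one cycle.* We have $Z_k/Z_{k-1}=\mathbb Ee^{-Q-Y}/\mathbb Ee^{-Y}$. Apply (3) to $Q+Y$ with $\rho=2\theta$ and to $Y$ with $\rho=\theta$. Using $e^{4\theta}\le1+5\theta$, $e^{-2\theta}\ge1-2\theta$ and $\operatorname{Var}(Q+Y)\le2A_k+2B_{k-1}$, we get
$$\begin{aligned}-\log\frac{Z_k}{Z_{k-1}}&\ge\mathbb EQ-\tfrac12e^{4\theta}\operatorname{Var}(Q+Y)+\tfrac12e^{-2\theta}B_{k-1}\\&\ge\mathbb EQ-\operatorname{Cov}(Q,Y)-\Big(\frac12+5\theta\Big)A_k-6\theta B_{k-1}.\end{aligned}$$
Together with (10), this gives
$$\eta\sum_{t\in I_k}f_t(\mathbf x_t)\le-\log\frac{Z_k}{Z_{k-1}}+\theta\,(10B_{k-1}-11A_k)+\frac{1+\varepsilon}2\eta\gamma L^2|I_k|.\tag{11}$$

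*Summing over cycles.* By (4), $\sqrt{B_k}\le\sqrt{A_k}+\theta e^\theta\sqrt{B_{k-1}}$. The triangle inequality in $\ell_2$ and $\theta\le1/64$ give
$$\sum_{k=1}^KB_k\le(1-\theta e^\theta)^{-2}\sum_{k=1}^KA_k\le1.1\sum_{k=1}^KA_k.$$
So the middle terms of (11) have a non-positive sum, and
$$\sum_{t=1}^Tf_t(\mathbf x_t)\le-\frac1\eta\log\frac{Z_K}{Z_0}+\frac{1+\varepsilon}2\gamma L^2T.\tag{12}$$

*The comparator.* We use the standard volume argument (Hazan et al., 2007). Fix $\mathbf x^*\in X$ and $\lambda=\beta/T$. Restrict the integral $Z_K$ to the points $y=(1-\lambda)\mathbf x^*+\lambda z$ with $z\in X$. At these points $\|y\|^2\le F^2+\|z\|^2$ and $\sum_tf_t(y)\le\sum_tf_t(\mathbf x^*)+LF\tau$. The Jacobian is $\lambda^d$, so
$$-\frac1\eta\log\frac{Z_K}{Z_0}\le\sum_tf_t(\mathbf x^*)+\frac{F^2}{2\gamma}+LF\tau+\frac{d_T}\eta.$$
Since $1/\eta=1024\gamma L^2\tau^2/\varepsilon^2$, this and (12) prove (5).

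For (6), take $\varepsilon=1$ and
$$\gamma=\min\Big\{\frac F{L\sqrt{2T+2048d_T\tau^2}},\ \frac\delta{3L\tau}\Big\},$$
and use $d_T\ge\log2$ to absorb the term $LF\tau$. ∎

**Proof of Lemma 3.5.** Let $\psi_\Phi(z)=\min_{y\in X}\{\Phi(y)+\langle z,y\rangle\}$. If $\Phi$ is $(1/\gamma)$-strongly convex, then $\psi_\Phi$ is concave and its gradient $y_\Phi$ is $\gamma$-Lipschitz. Thus $J=-\nabla^2\psi_\Phi$ exists almost everywhere, is symmetric, and satisfies $0\preceq J\preceq\gamma I$.

We may assume that $U$ is smooth. Indeed, its mollifications are convex and $\Lambda$-Lipschitz and converge uniformly, so the corresponding minimizers converge by strong convexity.

Define the Lipschitz map $\Gamma(z)=z-\nabla U(y_\Phi(z))$. The optimality conditions show that $y_{\Phi+U}(\Gamma(z))=y_\Phi(z)$. Hence $z$ can be recovered from $\Gamma(z)$, and $\Gamma$ is injective. Its derivative is $I+(\nabla^2U)J$ almost everywhere. A product of two positive semidefinite matrices has non-negative eigenvalues, so $\det D\Gamma\ge1$.

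Let $q$ be the density of $\zeta$. Since $\|\Gamma(z)-z\|\le\Lambda$, we have $q(\Gamma(z))\ge e^{-\Lambda/b}q(z)$. The change of variables formula for injective Lipschitz maps gives
$$\mathbb E\,r(y_{\Phi+U}(\zeta))\ge\int r(y_\Phi(z))\,q(\Gamma(z))\det D\Gamma(z)\,dz\ge e^{-\Lambda/b}\,\mathbb E\,r(y_\Phi(\zeta)).\qquad∎$$

**Proof of Theorem 3.6.** Keep the notation of the preceding proof. Fix a cycle $k$ and write $\Phi=\Phi_{k-2}$, $y=y_\Phi(\zeta)$ and $\nu=\zeta/\|\zeta\|$. Define
$$m=\mathbb Ey,\qquad H=\mathbb EJ(\zeta),\qquad\Delta(f)=b^{-1}\mathbb E[\nu f(y)].$$
Integration by parts gives $\mathbb E\nabla h(\zeta)=b^{-1}\mathbb E[\nu h(\zeta)]$ for Lipschitz $h$. The linear map $\Delta$ therefore has the following properties, the last one directly from its definition.

- If $f$ is $\Lambda$-Lipschitz, then $\|\Delta(f)\|\le\gamma\Lambda$.
- If $\ell$ is affine with gradient $g$, then $\Delta(\ell)=-Hg$.
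- If $r\ge0$, then $\|\Delta(r)\|\le\mathbb Er(y)/b$.

Since $\mathbf x_{t,w}=m+2\Delta(U_{t,w})$, the first property bounds the pairwise distance by $4\gamma\beta L=2\gamma L\tau$.

*Feasibility.* Let $U=U_{t,w}$, and for $u\ge0$ let
$$m(u)=\mathbb Ey_{\Phi+uU}(\zeta)=b^{-1}\mathbb E[\nu\,\psi_{\Phi+uU}(\zeta)].$$
The quotient $(\psi_{\Phi+uU}-\psi_\Phi)/u$ lies between $U(y_{\Phi+uU})$ and $U(y_\Phi)$. By bounded convergence, $m'(0+)=\Delta(U)$.

If $\xi$ is affine and non-negative on $X$, Lemma 3.5 gives $\xi(m(u))\ge e^{-u/3}\xi(m)$. Differentiating at zero gives $\langle\nabla\xi,\Delta(U)\rangle\ge-\xi(m)/3$. So $\xi(\mathbf x_{t,w})\ge0$ for all such $\xi$, and $\mathbf x_{t,w}\in X$.

*Loss in one cycle.* For $t\in I_k$ write $f_t=\ell_t+r_t$, where $\ell_t$ is an affine minorant touching $f_t$ at $\mathbf x_t$, with gradient $g_t$. Let $\ell$, $r$ and $g$ be the respective sums over the cycle. Then
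$$f_t(\mathbf x_t)=\ell_t(m)+2\sum_{u\in I_k,\ u<t}\langle g_t,\,-Hg_u+\Delta(r_u)\rangle.$$
Summing, and using $H\preceq\gamma I$ and $\beta L/b=1/3$,
$$\sum_{t\in I_k}f_t(\mathbf x_t)\le\ell(m)-g^\top Hg+\gamma L^2|I_k|+\tfrac23\,\mathbb Er(y).\tag{13}$$

*Potential in one cycle.* Put $\Psi(\Phi)=\mathbb E\psi_\Phi(\zeta)$. The function $u\mapsto\mathbb E\psi_\Phi(\zeta+ug)$ has derivative $\langle g,m\rangle$ at zero. For $u\in[0,1]$, a shift by $ug$ changes $q$ by a factor of at most $e^{1/3}$, so the second derivative is at least $-e^{1/3}g^\top Hg$. Since $e^{1/3}\le2$,
$$\Psi(\Phi+\ell)\ge\Psi(\Phi)+\ell(m)-g^\top Hg.$$
Next, $G_k=\ell+r$. Evaluating at the minimizer for $\Phi+G_k$ and applying Lemma 3.5,
$$\Psi(\Phi+G_k)\ge\Psi(\Phi+\ell)+\mathbb E\,r(y_{\Phi+G_k}(\zeta))\ge\Psi(\Phi+\ell)+e^{-1/3}\,\mathbb Er(y).$$
As $e^{-1/3}>2/3$, the right side of (13) is at most $\Psi(\Phi_k)-\Psi(\Phi_{k-2})+\gamma L^2|I_k|$.

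*Summing over cycles.* These differences telescope over odd and even $k$ separately. Since $\mathbb E\zeta=0$, every $\mathbf x^*\in X$ satisfies
$$\Psi(\Phi_K)+\Psi(\Phi_{K-1})\le\sum_tf_t(\mathbf x^*)+F^2/\gamma.$$
Also $\Psi(\Phi_0)=\Psi(\Phi_{-1})\ge-F\,\mathbb E\|\zeta\|=-Fdb$, and $2Fdb=3LF\tau d$. This proves the first bound. For (7), take $\gamma=\min\{F/(L\sqrt T),\ \delta/(2L\tau)\}$. ∎

**Conventions for the lower bounds.** Call $I_{2i-1}\cup I_{2i}$ *block $i$*. There are $N=\lfloor T/\tau\rfloor\ge T/(2\tau)$ full blocks. During a block, no worker knows the other workers' losses from that block. Losses that are not specified are zero. All random signs are independent and uniform. A sum of $n$ such signs has expected absolute value at least $\sqrt{n/2}$ (Szarek, 1976).

**Proof of Lemma 3.7.** Let $n=\min\{N,\lfloor F^2/(2\delta^2)\rfloor\}$ and fix a unit vector $e$. Throughout block $i\le n$, give every worker the loss $L\sigma_i\langle e,\cdot\rangle$, where $\sigma_i$ is a random sign.

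Fix the earlier signs and a step $t$ of block $i$. The model of $w$ is then a function $\mathbf x_{t,w}(\pm)$ of the sign that $w$ sees. The distance bound must also hold on the input in which $w$ sees $+$ and another worker $w'$ sees $-$. Hence
$$\|\mathbf x_{t,w}(+)-\mathbf x_{t,w'}(-)\|\le\delta\qquad(w\ne w').$$
Averaging over ordered pairs gives $\|\mathbf x_t(+)-\mathbf x_t(-)\|\le\delta$. So the expected loss at step $t$ is at least $-L\delta/2$.

The best fixed point has loss $-LF\tau|\sum_i\sigma_i|$. Since $\delta\sqrt n\le F/\sqrt2$,
$$\mathbb ER\ge L\tau\Big(F\sqrt{n/2}-\frac{\delta n}2\Big)\ge\frac{LF\tau\sqrt n}{2\sqrt2}.$$
Finally, $n\ge\min\{T/(2\tau),\ F^2/(4\delta^2)\}$. ∎

**Proof of Lemma 3.8.** Choose two disjoint groups of $\lfloor|W|/2\rfloor$ workers. Each is a fraction $\alpha\in[1/3,1/2]$ of $W$. Define the convex $L$-Lipschitz functions
$$\varphi_+(u)=\frac L3u,\qquad\varphi_-(u)=\frac L3\max\{u,-3u\}.$$
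We have $\varphi_-\ge\varphi_+$ and $\varphi_+(u)+\varphi_-(u)=\frac{2L}3|u|$. Therefore, for all signs $\sigma,\sigma'$,
$$\varphi_\sigma(u)+\varphi_{\sigma'}(u)\ge\frac{2L}3\,\sigma\sigma'u.\tag{14}$$

Let $n=\min\{d,N\}$. In block $i\le n$, draw signs $\sigma_i,\sigma_i'$. Give the two groups the losses $\varphi_{\sigma_i}$ and $\varphi_{\sigma'_i}$, applied to coordinate $i$.

Given the earlier signs, the average model at any step of the block is a function of $\sigma_i$ plus a function of $\sigma'_i$. Thus $\mathbb E[\sigma_i\sigma'_i\mathbf x_t]=0$, and (14) gives $\mathbb Ef_t(\mathbf x_t)\ge0$.

Let $\mathbf x^*$ have coordinate $i\le n$ equal to $-F/\sqrt n$ when $\sigma_i=\sigma'_i=+$, and all other coordinates zero. Then $\mathbf x^*\in X$, and its expected total loss is
$$-\frac n4\cdot\tau\cdot\frac{2\alpha L}3\cdot\frac F{\sqrt n}\le-\frac{LF\tau\sqrt n}{18}.$$
The claim follows from $N\ge T/(2\tau)$ and $18\sqrt2<26$. ∎

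**Proof of Theorem 3.9.** Use the same two groups, with signs $\sigma_i,\sigma'_i$ in all $N$ blocks. Let $\sigma_{t,w}$ be the current sign of the group of $w$, or zero if $w$ is in neither group. Run the protocol on the linear losses $\frac L3\sigma_{t,w}x$ and record its models. Choose $x^*\in\{-F,F\}$ to minimize $x^*\sum_i(\sigma_i+\sigma'_i)$. In these blocks, replace the losses by
$$f_{t,w}(x)=\frac L3\sigma_{t,w}x+\frac{2L}3\operatorname{dist}\big(x,\operatorname{conv}\{\mathbf x_{t,w},x^*\}\big).$$
These functions are convex and $L$-Lipschitz. The recorded values and subgradients remain valid, so the protocol produces the same models.

The added term vanishes at $x^*$. Because $x^*$ is an endpoint of $X$, the distances at $\mathbf x_t$ are either all positive parts or all negative parts of $\mathbf x_{t,w}-\mathbf x_t$. These deviations sum to zero, so in both cases, for $t$ in block $i$,
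$$f_t(\mathbf x_t)=\frac L3\Big(\alpha(\sigma_i+\sigma'_i)\mathbf x_t+\frac1{|W|}\sum_w|\mathbf x_{t,w}-\mathbf x_t|\Big).$$

Condition on the earlier signs. Let $P$ and $P'$ be the mean models of the two groups. They depend only on $\sigma_i$ and $\sigma'_i$, respectively. The second term in the bracket is at least $\alpha|P-P'|$. For the first term,
$$\mathbb E[(\sigma_i+\sigma'_i)\mathbf x_t]=\alpha\,\mathbb E[(\sigma_i-\sigma'_i)(P-P')]\ge-2\alpha\,\mathbb E|P-P'|.$$
Since $\alpha\le1/2$, it follows that $\mathbb Ef_t(\mathbf x_t)\ge0$.

The expected total loss of $x^*$ is at most $-\frac\alpha3LF\tau\sqrt N\le-LF\sqrt{\tau T}/(9\sqrt2)$, and $9\sqrt2<13$. ∎

**Proof of Theorem 3.10.** For the upper bound, first run two copies of projected online gradient descent on the functions $G_k$, one on odd and one on even cycles. All workers use the same point, so the pairwise distance is zero. A copy with $K'$ rounds has regret at most $F\beta L\sqrt{K'}$ by the standard bound. The total is at most $F\beta L\sqrt{2K}\le LF\sqrt{2\tau T}$. Now take the best of this bound, (6) and (7).

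For the lower bound, give all workers the same loss $\pm L\langle e,\cdot\rangle$, with a fresh sign at each step. This shows $V\ge LF\sqrt{T/2}$.

Next, $LF\min\{\sqrt{\tau T},\tau F/\delta\}\le52V$ for every $\delta$. For $\delta\le F/2$ this follows from Lemma 3.7. For $\delta>F/2$ it follows from Lemma 3.8, because $\tau F/\delta\le2\tau\le2\min\{\sqrt{\tau T},\tau\sqrt d\}$.

Adding these two bounds to that of Lemma 3.8,
$$LF\min\Big\{\sqrt{\tau T},\ \sqrt T+\frac{\tau F}\delta+\tau\sqrt d\Big\}\le(\sqrt2+52+26)\,V\le80\,V.\qquad∎$$

**Proof of Corollary 3.11.** For the first part, take $\gamma=F/(L\sqrt T)$ and $\varepsilon=\omega^{1/3}$ in Theorem 3.4. The pairwise distance is at most $3F\tau/\sqrt T$, and (5) gives
$$R\le LF\sqrt T\,\Big(1+1025\,\omega^{1/3}+\tau/\sqrt T\Big),\qquad\text{where }\tau/\sqrt T\le\sqrt{\omega/\log2}.$$
The sequential lower bound is due to Abernethy et al. (2008). At each step, choose a gradient of norm $L$ orthogonal to the current model and to the sum of the earlier gradients. The learner's loss is zero, while the best fixed point has loss $-LF\sqrt T$.

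For the second part, Theorem 3.10 bounds the minimum on its left side by $80c\sqrt T$, which is less than $\sqrt{\tau T}$. Hence both $\tau F/\delta$ and $\tau\sqrt d$ are at most $80c\sqrt T$. ∎
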